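# On Strong Duality in the Design of Sparse Operations: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Gao and Teo (2018) rank the arcs of a network by the dual prices of a completely positive program. Their main theorem says that this program and its copositive dual have the same value, provided the moment matrix is interior and the feasible solutions satisfy a spanning condition. We prove this equality without either condition, under their standing assumptions, which include a feasible problem, a bounded linear relaxation and realizable moments. The dual prices are read off from the shortest vector in a compact convex set of constraint residuals. No Slater point is needed and no duality theorem is quoted. The same proof covers the doubly nonnegative relaxation. An example shows that the dual infimum need not be attained, even under the two discarded conditions.

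*Key words:* Strong Duality, Completely Positive Program, Copositive Program, Sparse Operations

## 1. Introduction

A duality gap can be ruled out in two ways. One can verify a constraint qualification and appeal to a general theorem, or one can produce dual solutions whose values approach the primal value. The first way is customary, but it is awkward for completely positive reformulations, whose feasible matrices lie on the boundary of the cone.

A case in point is the study by Yan, Gao and Teo (2018), henceforth YGT, of security teams that move between the gates of Changi Airport. They model the worst-case expected number of teams as a completely positive program, and they prune the network by deleting arcs with small dual prices. Their main result, Theorem 2 (with Theorem 1 as a special case), justifies these prices by asserting that there is no duality gap. Their argument describes the interior of the cone, removes the slack variables, builds a point in a smaller cone and lifts it back. Each application then needs its own spanning family of feasible solutions.

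We take the second way. Fix a target above the primal value. Every completely positive matrix of trace one must violate a homogenized constraint or miss the target. The vectors of violations therefore form a compact convex set that avoids the origin. The shortest of them, rescaled, gives a dual solution whose value is the target.

This argument has two advantages. First, its only outside ingredient is that the convex hull of a compact set is compact. Second, it needs only the standing assumptions A1–A3 of YGT, so their additional conditions can be dropped.

Section 2 discusses earlier work, Section 3 states the results, Section 4 treats the two applications, and Section 5 concludes. Appendix A contains the whole proof of the main theorem. Appendix B contains supplementary material that this proof does not use.

## 2. Literature Review

**(1) Completely Positive Reformulations.** Burer (2009) reformulated mixed-binary quadratic programs over the completely positive cone. Natarajan et al. (2011) extended the method to random objectives with two known moments. YGT added constraints that a product of two affine functions vanish.

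**(2) Strong Duality.** For Burer's program with a bounded linear relaxation, the absence of a gap is known. Mittal et al. (2018, Theorem 2) and Cifuentes et al. (2023, Theorem 3(a)) construct a Slater point for the copositive side. Brown et al. (2022, Theorem 3.1) instead use the work of Kim and Kojima (2022), whose Corollary 1.2 excludes a gap for conic programs with a nonempty bounded feasible region. These arguments can be adapted to the program of YGT, and we claim no novelty for the principle that boundedness excludes a gap.

The dual Slater argument is the simplest earlier route we know. Written out in full, it has four parts:

- (a) the linear relaxation has no recession direction;
- (b) an estimate shows that large multipliers make the dual matrix strictly copositive, hence interior;
- (c) the conic duality theorem, proved by separation, gives a primal solution in the dual of the copositive cone;
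- (d) closedness and a second separation identify that cone with the completely positive cone.

Our proof keeps (a) and the compactness fact behind (d). It replaces everything else by one shortest-vector computation.

**(3) Theorems of the Alternative.** The tools are classical. That a convex hull either contains the origin or admits a positive linear functional goes back to Gordan (1873). Dines (1942, 1943) used this geometry to find positive definite combinations of quadratic forms. Taking a nearest point is the usual way to obtain the functional; see Kager (2022) for a recent account. Homogenizing all constraints but one is also standard (Arima et al. 2014). Our contribution is to combine these devices into a direct proof of the theorem of YGT.

## 3. The Distributionally Robust Model

Let $\Phi=\{x\in\mathbb R^N_+ : a_i^\top x=b_i,\ i=1,\dots,M\}$. Let $F$ consist of the points $x\in\Phi$ with

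$$x_j\in\{0,1\}\quad(j\in\mathcal B),\qquad (h_i^\top x+f_i)(\hat h_j^\top x+\hat f_j)=0\quad((i,j)\in\mathcal H).$$

Put $Z(d)=\max_{x\in F}d^\top x$. The standing assumptions of YGT are as follows.

**A1.** On $\Phi$, both factors of each product above are nonnegative, and $x\le\mathbf 1$.

**A2.** The data $\mu,\Sigma$ are the first and second moments of a random vector $\tilde d\in\mathbb R^N_+$.

**A3.** The set $F$ is nonempty and bounded.

Write $A\bullet B=\operatorname{tr}(A^\top B)$. The cone $\mathcal{CP}$ consists of the finite sums of matrices $vv^\top$ with $v\ge0$. A symmetric matrix $S$ is copositive if $v^\top Sv\ge0$ for all $v\ge0$.

The convex hull of a compact subset of a Euclidean space is compact, by Carathéodory's theorem (Rockafellar 1970, Theorem 17.2). Hence

$$\Delta:=\{W\in\mathcal{CP}:\operatorname{tr}W=1\}=\operatorname{conv}\{vv^\top: v\ge0,\ \|v\|=1\}$$

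is compact and convex. In particular, $\mathcal{CP}=\mathbb R_+\Delta$ is closed. It therefore contains $\mathbf E[vv^\top]$ for every nonnegative random vector $v$ with finite second moments.

### 3.1. Completely Positive Reformulation

Program (9) of YGT is

$$
\begin{aligned}
Z_C=\sup\ \ &\operatorname{tr}Y\\
\text{s.t.}\ \ &a_i^\top p=b_i,\quad a_i^\top Xa_i=b_i^2 &&(i=1,\dots,M),\\
&X_{jj}=p_j &&(j\in\mathcal B),\\
&h_i^\top X\hat h_j+(f_i\hat h_j+\hat f_jh_i)^\top p=-f_i\hat f_j &&((i,j)\in\mathcal H),\\
&W=\begin{pmatrix}1&\mu^\top&p^\top\\ \mu&\Sigma&Y^\top\\ p&Y&X\end{pmatrix}\in\mathcal{CP}.
\end{aligned}\tag{1}
$$

It is feasible: take any $x\in F$ and $W=\mathbf E[vv^\top]$ with $v=(1,\tilde d,x)$.

Let $Z_P$ be the supremum of $\mathbf E[Z(\tilde d)]$ over all distributions on $\mathbb R^N_+$ with moments $\mu,\Sigma$. The next statement explains the interest of (1), but it plays no part in the duality proof. It uses Condition (i) of YGT:

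**(i)** The matrix $Q=\begin{pmatrix}1&\mu^\top\\ \mu&\Sigma\end{pmatrix}$ is interior to the completely positive cone of order $N+1$.

**Proposition 1.** *Under A1–A3 and (i), $Z_P=Z_C$.*

YGT state this without (i). Example 2 in Appendix B shows that it can then fail.

### 3.2. Strong Duality

List all the equations in (1), including those that fix the moment entries of $W$, as

$$G_k\bullet W=r_k,\qquad k=0,\dots,m,$$

with each $G_k$ symmetric. Let equation $0$ be $W_{00}=1$, where $W_{00}$ is the top left entry. Write the objective as $C\bullet W$ with $C$ symmetric. The dual is

$$Z_{CD}=\inf\Big\{\sum_{k=0}^m r_ky_k\ :\ \sum_{k=0}^m y_kG_k-C\ \text{ is copositive}\Big\}.\tag{2}$$

This is program (11) of YGT, with their multipliers $\alpha_0,\beta_0,\Gamma_0,\beta^{(1)},\beta^{(2)},\beta^{(3)},\Gamma$ collected in $y$.

YGT assert $Z_C=Z_{CD}$ under (i) and one of two further conditions. Their Condition (ii) asks that $F$ span $\mathbb R^N$ and contain a strictly positive vector. Their Condition (ii′) asks the same after the slack coordinates are deleted. The following theorem contains both of their statements.

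**Theorem 1.** *Under A1–A3, $Z_C=Z_{CD}$. Moreover, every real number $z>Z_C$ is the value of a feasible solution of (2).*

The proof is in Appendix A. It shows that the residuals never all vanish on $\Delta$, takes the shortest residual vector, and rescales it.

### 3.3. The Dual Variables

For computation, YGT replace $\mathcal{CP}$ by the doubly nonnegative cone, which consists of the positive semidefinite matrices with nonnegative entries. The proof applies to this cone as well.

**Corollary 1.** *Under A1–A3, Theorem 1 remains true when the cone in (1) is replaced by the doubly nonnegative cone, and the copositive cone in (2) by the dual of that cone.*

YGT write (2) as a minimum. It has to be read as an infimum: Example 1 in Appendix B satisfies A1–A3, (i), (ii) and (ii′), yet (2) has no optimal solution. A primal Slater condition would force attainment, so these hypotheses cannot imply one. Cifuentes et al. (2023, Theorem 3(d)) found the same failure of attainment for Burer's program.

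## 4. Applications

The proof of Theorem 1 allows any linear objective and any dimension of $\tilde d$. It also allows further linear equations on $W$, as long as the program stays feasible.

### 4.1. The Roving Team Deployment Problem

In model (14) of YGT, the linear constraints confine every variable to $[0,1]$. Setting all variables other than slacks to one gives a feasible point.

Bernoulli demand is encoded by adjoining the vector $\mathbf 1-\tilde d$ to the lifted matrix, as in their dual (30). The equations that lift $(d_j+s_j)^2=1$ force the new diagonal entries to vanish in the case $W_{00}=0$ of Step 1 below. The rest of the proof is unchanged.

Hence there is no gap whenever some Bernoulli distribution has the given moments. The support and nonsingularity conditions in their Proposition 3 are not needed.

### 4.2. The Process Flexibility Problem

Model (19) of YGT also has all its variables in $[0,1]$, and the same choice is feasible. The plant capacities only add a linear term to the objective. So there is no gap for any moments of a nonnegative demand vector, and the interiority condition in their Proposition 4 is not needed.

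## 5. Concluding Remark

Under A1–A3, strong duality for (1) rests on two features: the program is feasible, and its homogeneous equations have no nonzero solution in the cone. One shortest vector turns these into dual prices of any prescribed accuracy. Exactly optimal prices may not exist, so a sensitivity analysis should either establish their existence or work with nearly optimal ones.

## Appendix A: Proof of the Main Theorem

**Proof of Theorem 1.** If $W$ is feasible for (1) and $y$ is feasible for (2), then

$$\sum_k r_ky_k-C\bullet W=\Big(\sum_k y_kG_k-C\Big)\bullet W\ge0.$$

So $Z_C\le Z_{CD}$, and it suffices to prove the second assertion. Fix $z>Z_C$ and define the linear residual map

$$R(W)=\big(G_1\bullet W-r_1W_{00},\ \dots,\ G_m\bullet W-r_mW_{00},\ \ zW_{00}-C\bullet W\big).$$

*Step 1: $R$ has no zero in $\Delta$.* Suppose $W\in\Delta$ and $R(W)=0$.

If $W_{00}>0$, then $W/W_{00}$ is feasible for (1) with value $z>Z_C$, which is impossible.

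If $W_{00}=0$, then $G_k\bullet W=0$ for every $k$. Thus the middle diagonal block of $W$ is zero, and its last diagonal block $X$ satisfies $a_i^\top Xa_i=0$ for every $i$. Since $X$ is positive semidefinite, $Xa_i=0$. Each column $\xi$ of $X$ therefore has $\xi\ge0$ and $a_i^\top\xi=0$ for every $i$, so $\Phi+\xi\subseteq\Phi$. As $\Phi$ is nonempty and bounded, $\xi=0$. Hence $\operatorname{tr}W=0$, contradicting $W\in\Delta$.

*Step 2: take the shortest residual.* The set $R(\Delta)$ is compact and convex. Let $u=(y_1,\dots,y_m,\eta)$ be its shortest vector, which is nonzero by Step 1. For $w\in R(\Delta)$, the function $s\mapsto\|u+s(w-u)\|^2$ on $[0,1]$ is smallest at $s=0$. Its derivative there gives $u^\top w\ge\|u\|^2>0$. By scaling,

$$\sum_{k=1}^m y_k\,(G_k\bullet W-r_kW_{00})+\eta\,(zW_{00}-C\bullet W)>0\qquad\text{for all nonzero }W\in\mathcal{CP}.\tag{3}$$

*Step 3: read off the dual solution.* At a feasible $W$, inequality (3) says $\eta\,(z-C\bullet W)>0$. Hence $\eta>0$, and after dividing $u$ by $\eta$ we may assume $\eta=1$. Put $y_0=z-\sum_{k=1}^m r_ky_k$. Then (3) becomes

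$$\Big(\sum_{k=0}^m y_kG_k-C\Big)\bullet W>0\qquad\text{for all nonzero }W\in\mathcal{CP}.$$

Taking $W=vv^\top$ with $v\ge0$ shows that $y$ is feasible for (2). Its value is $\sum_{k=0}^m r_ky_k=z$. Q.E.D.

**Remark.** The common value is finite and is attained in (1), because the feasible set is closed and bounded. Indeed, if feasible matrices $W_n$ had $\operatorname{tr}W_n\to\infty$, a limit point of $W_n/\operatorname{tr}W_n$ would lie in $\Delta$ and have $G_k\bullet W=0$ for all $k$. The second case of Step 1 excludes this.

## Appendix B: Supplementary Proofs and Examples

**Proof of Corollary 1.** The doubly nonnegative matrices of trace one form a compact convex set, and the relaxed program is feasible. Step 1 used only positive semidefiniteness and nonnegativity of entries. The last display of Step 3 then places $\sum_k y_kG_k-C$ in the dual cone. Q.E.D.

**Proof of Proposition 1.** The decomposition argument is that of Burer (2009) and Natarajan et al. (2011).

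By A1, $F$ is a finite union of faces of the polytope $\Phi$. Let $x(d)$ be the first maximizer of $d^\top x$ in a fixed list of the vertices of $\Phi$ that lie in $F$. For any admissible $\tilde d$, the matrix $\mathbf E[vv^\top]$ with $v=(1,\tilde d,x(\tilde d))$ is feasible for (1) and has value $\mathbf E[Z(\tilde d)]$. So $Z_P\le Z_C$.

Conversely, let $W=\sum_l v_lv_l^\top$ be feasible, with $v_l=(t_l,d_l,x_l)\ge0$. The constraints give $\sum_l(a_i^\top x_l-b_it_l)^2=0$ for each $i$. Hence $x_l=0$ when $t_l=0$, and $x_l/t_l\in\Phi$ otherwise. By A1, each binary or product constraint now says that a sum of nonnegative terms is zero. Thus $x_l/t_l\in F$ when $t_l>0$.

Let $\nu$ put mass $t_l^2$ at $d_l/t_l$ for each $t_l>0$, and let $Q_\nu$ be its moment matrix. Then $\operatorname{tr}Y\le\int Z\,d\nu$, and $Q-Q_\nu$ is completely positive. By (i), for $0<\varepsilon<1$ the matrix

$$Q-(1-\varepsilon)Q_\nu=\varepsilon Q+(1-\varepsilon)(Q-Q_\nu)$$

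is interior to the completely positive cone.

The moment matrices of finitely supported nonnegative measures on $\mathbb R^N_+$ form a dense convex subset of that cone. A convex set and its closure have the same interior (Rockafellar 1970, Theorem 6.3). So the displayed matrix is the moment matrix of such a measure $\nu'$. Then $(1-\varepsilon)\nu+\nu'$ is a probability distribution with moments $\mu,\Sigma$. Since $Z\ge0$, we get $Z_P\ge(1-\varepsilon)\operatorname{tr}Y$. Let $\varepsilon\to0$. Q.E.D.

**Example 1 (the dual infimum need not be attained).** Take $N=1$, the single constraint $x=1$, and $\mu=1$, $\Sigma=2$. These are the moments of a standard exponential variable $\tilde d$. Conditions (ii) and (ii′) hold because $F=\{1\}$. Condition (i) holds because $Q$ is a positive definite $2\times2$ matrix with positive entries. Every feasible $W$ has $(-1,0,1)$ in its kernel, so $Y=1$ and $Z_C=Z_{CD}=1$.

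Evaluate the matrix of a dual feasible solution as a quadratic form at $(1,d,x)$. The result is a polynomial

$$P(d,x)=q(d)+g(x)-dx,$$

nonnegative for $d,x\ge0$, where $q$ and $g$ have degree at most two. The value of this dual solution is $1+\mathbf E[P(\tilde d,1)]$. If that value were $1$, then $P(d,1)=0$ for all $d\ge0$. But then $P(d,2)=g(2)-g(1)-d$, which is negative for large $d$.

**Example 2 (Proposition 1 can fail without (i)).** For $u\in\{0,1\}^3$, let $|u|$ be its number of ones, $\bar u=(u,\mathbf 1-u)$ and $g_u=(|u|,\bar u)$. Take $N=6$, binary variables, and the constraints $x_j+x_{j+3}=1$ for $j=1,2,3$ and $x_1+x_2+x_3=2$. Thus $F=\{\bar u:|u|=2\}$.

A polynomial of degree at most two has equal sums over the odd and even vertices of the cube. We may therefore set

$$Q=\frac1{12}\sum_{|u|\text{ odd}}g_ug_u^\top=\frac1{12}\sum_{|u|\text{ even}}g_ug_u^\top .$$

The first sum is the moment matrix of the distribution with mass $|u|^2/12$ at $\bar u/|u|$ for each odd $|u|$. So A1–A3 hold.

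Any distribution on $\mathbb R^6_+$ with these moments satisfies, almost surely,

$$d_jd_{j+3}=0,\qquad d_1+d_4=d_2+d_5=d_3+d_6=:c,\qquad d_1+d_2+d_3=1.$$

Hence $d=c\bar u$ for some $u\neq0$, with $c=1/|u|$. The moments also give $\mathbf E[(1-c)(3c-1)]=0$, which excludes $|u|=2$. Therefore $Z(d)=2c$ almost surely, and $Z_P=2\,\mathbf E[c]=1$.

In the second sum, extend $g_u$ by the $x$-block $2\bar u$ when $|u|=2$, and by $0$ when $u=0$. This gives a feasible solution of (1) with value $3/2$. So $Z_P<Z_C$, although $Z_C=Z_{CD}$ by Theorem 1.
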